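\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pd}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cond}{cond}

\title{Brascamp--Lieb Constants in Polynomial Time,\\ up to a Backward Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

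\begin{document}
\maketitle

\begin{abstract}
Weber and Sra ask whether a Brascamp--Lieb constant can be computed to accuracy $\epsilon$ in time polynomial in $\log(1/\epsilon)$ and in the bit length of the datum, exponents included. We give a positive answer in the sense of backward error. For every feasible datum, a deterministic algorithm returns the constant of an explicit datum that has the same exponents and lies within distance $\sigma$ of the input. Its running time is polynomial in the bit length, $\log(1/\epsilon)$ and $\log(1/\sigma)$. We also bound the Thompson radius of near-optimizers, uniformly in the exponents, and deduce that the problem without backward error is solvable in smoothed polynomial time. The first algorithm also constructs solutions of Horn's problem to high accuracy in deterministic polynomial time.
\end{abstract}

\section{Introduction}
The inequalities of Brascamp and Lieb~\cite{BL} contain those of H\"older, Young and Loomis--Whitney. Finding their best constants is a basic instance of geodesically convex optimization. A \emph{datum} $(A,w)$ consists of surjective linear maps $A_j:\R^d\to\R^{d_j}$ and exponents $w_j>0$, for $j\in[m]$.

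\begin{defn}[Brascamp--Lieb constant]
$\BL(A,w)$ is the least $C\in(0,\infty]$ such that
\[
\int_{\R^d}\prod_j f_j(A_jx)^{w_j}\,dx\le C\prod_j\Big(\int_{\R^{d_j}}f_j\Big)^{w_j}
\]
for all integrable $f_j\ge0$. The datum is \emph{feasible} if $\BL(A,w)<\infty$.
\end{defn}

\noindent The following question is the starting point of Weber and Sra~\cite{WS}.

\begin{prob}\label{prob}
Given a feasible rational datum of bit length $b$ and $\epsilon>0$, compute $C$ with $\BL(A,w)\le C\le(1+\epsilon)\BL(A,w)$ in time $\poly(b,\log\frac1\epsilon)$.
\end{prob}

By Lieb's theorem~\cite{Lieb}, this is an optimization problem over the positive definite matrices:
\begin{equation}\label{eq:F}
-2\log\BL(A,w)=\inf_{X\in\pd_d}F(X),\qquad F(X):=\sum_j w_j\log\det(A_jXA_j^T)-\log\det X .
\end{equation}
Algorithms based on operator scaling~\cite{GGOW,AGLOW} take time polynomial in the common denominator $q$ of the exponents, which can be exponential in $b$. Weber and Sra analyze a regularized fixed-point iteration for~\eqref{eq:F} in the Thompson metric. Their guarantee is stated in terms of a box $\delta I\preceq X\preceq\Delta I$ containing the optimizer, and they leave the determination of $\delta$ and $\Delta$ open. In both approaches the difficulty is that the optimizer may be very far from the identity.

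\subsection{Our approach}
We let the datum move slightly during the computation. Two observations make this useful.

First, distance in the Thompson metric can be traded for backward error. If a scaling has a long gap in its spectrum, the gap can be shortened at the price of a tiny change in the datum and a tiny change in the scaled datum. So the iterates can always be returned to a ball of polynomial radius.

Second, a long gap offers a cheap way to make progress. Suppose that a regularized step fails to halve the gradient. Then the scaling it produces has a long gap, and one block of the scaled datum can be altered freely with almost no effect on the original datum. We show that feasibility forces this block to contain a direction along which the gradient shrinks by a factor $1-1/\poly$. The rate depends only on the dimensions.

We then ask when the backward error is unnecessary. We introduce a number $\rho(A)$, independent of the exponents, which bounds $\Delta/\delta$ and is rarely small.

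\subsection{Summary of contributions}
Let $n=d+\sum_jd_j$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item We solve Problem~\ref{prob} for \emph{every} feasible datum, deterministically, up to a perturbation of size $\sigma$ of the maps, in time $\poly(b,\log\frac1\epsilon,\log\frac1\sigma)$. No condition number enters, and the exponents are not changed (Theorem~\ref{thm:main}).
\item We give explicit parameters $\delta,\Delta$: there are $\epsilon$-optimizers with $\log(\Delta/\delta)\le 2n^3\log\frac{24n}{\rho(A)\epsilon}$, for all feasible exponents (Theorem~\ref{thm:box}).
\item We solve Problem~\ref{prob} with no backward error in smoothed polynomial time, for all exponents at once (Corollary~\ref{cor:smoothed}).
\item We construct symmetric matrices with prescribed spectra and sum zero, to accuracy $\epsilon$, in deterministic time $\poly(b,\log\frac1\epsilon)$ (Corollary~\ref{cor:horn}).
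\end{enumerate}
We do not solve Problem~\ref{prob} in the worst case with no backward error. When $\rho(A)$ is zero or extremely small, our polynomial-time guarantee is the one in item~1.

\subsection{Outline}
Section~\ref{sec:background} sets up notation. Section~\ref{sec:overview} states the results and the algorithm, and section~\ref{sec:related} compares them with earlier work. The proofs are in section~\ref{sec:proofs}. Section~\ref{sec:other} treats Horn's problem, and section~\ref{sec:discussion} discusses limitations.

\section{Background and Notation}\label{sec:background}
\subsection{Geometry of positive definite matrices}
Throughout, $\ip\cdot\cdot$ and $\norm\cdot$ are the Frobenius inner product and norm, and $\cond(g)$ is the ratio of the extreme singular values of $g$. The box $D_{\delta,\Delta}=\{X:\delta I\preceq X\preceq\Delta I\}$ is a ball of diameter $\log(\Delta/\delta)$ in the Thompson metric. For feasible data $F$ is invariant under $X\mapsto cX$, so finding a box amounts to bounding $\cond(X)$.

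We also use the usual Riemannian metric. The geodesics through $g^Tg$ are $t\mapsto g^Te^{t\xi}g$ with $\xi$ symmetric, and have speed $\norm\xi$. The sectional curvature lies in $[-1,0]$. By Hessian comparison, the Hessian of $\frac12\norm{\log P}^2=\frac12\mathrm{dist}(I,P)^2$ has its eigenvalues in $[1,\,1+\norm{\log P}]$.

\subsection{Scaling block matrices}
Fix a decomposition $\R^n=E_0\oplus E_1\oplus\cdots$ into nonzero coordinate blocks, with $n\ge2$. A \emph{pattern} is a set of blocks strictly below the block diagonal. Let $\V$ be the space of real $n\times n$ matrices supported on a given pattern. Let $\G$, $\K$ and $\Hc$ consist of the block-diagonal matrices that are invertible, orthogonal and symmetric, respectively. Let $\D$ be the projection onto the block diagonal.

A \emph{weight} is a matrix $\theta$ of trace zero that equals a scalar $\theta_v\in[-1,1]$ on each $E_v$. For a graded subspace $U=\bigoplus_vU_v$, put $\theta(U)=\sum_v\theta_v\dim U_v$. Following King~\cite{King}, a matrix is \emph{semistable} if $\theta(U)\ge0$ for all its invariant graded subspaces. A real semistable matrix remains semistable over $\mathbb C$, because $2\theta(U)=\theta(U+\bar U)+\theta(U\cap\bar U)$. We call $\theta$ \emph{admissible} if some complex matrix with the given pattern is semistable.

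For $B\in\V$ and $g\in\G$ define
\[
\Phi_B(g)=\norm{gBg^{-1}}^2-\sum_v\theta_v\log\det(g_v^Tg_v),\qquad \mu(B)=\D(BB^T-B^TB),\qquad r(B)=\mu(B)-\theta .
\]
We call $r(B)$ the \emph{residual}; it has trace zero. The value $\Phi_B(g)$ depends only on $g^Tg$ and is unchanged when $g$ is multiplied by a scalar. The difference $\Phi_B(g'g)-\Phi_{gBg^{-1}}(g')$ does not depend on $g'$.

For $H\in\Hc$ write $B_H=e^{H/2}Be^{-H/2}$. In a graded orthonormal eigenbasis of $H$, with eigenvalues $h_a$,
\begin{equation}\label{eq:coord}
\Phi_B(e^{H/2})=\sum_{a,c}B_{ac}^2e^{h_a-h_c}-\ip\theta H,\qquad \ip{\mu(B)}H=\sum_{a,c}B_{ac}^2(h_a-h_c).
\end{equation}
Hence $\Phi_B$ is a geodesically convex function of $g^Tg$, with gradient $r(gBg^{-1})$.

The map $\mu$ is quadratic. We write $\mu(B+Y)=\mu(B)+\mu(B,Y)+\mu(Y)$, and note that $\norm{\mu(B)}\le2\norm B^2$ and $\norm{\mu(B,Y)}\le4\norm B\norm Y$. Taking $H$ equal to $v$ on $E_v$ in~\eqref{eq:coord} gives $\norm B^2\le n^{3/2}\norm{\mu(B)}$. In particular,
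\begin{equation}\label{eq:norm}
\norm{r(B)}\le4\sqrt n\quad\Longrightarrow\quad\norm B\le3n .
\end{equation}

\subsection{Brascamp--Lieb data}
\begin{theorem}[\cite{BCCT}]\label{thm:bcct}
A datum is feasible if and only if $\sum_jw_jd_j=d$ and $\dim U\le\sum_jw_j\dim(A_jU)$ for all subspaces $U\subseteq\R^d$.
\end{theorem}
A feasible datum is \emph{simple} if the inequality is strict whenever $0\ne U\ne\R^d$. In that case $F$ has a minimizer~\cite{BCCT}. Taking $U=\ker A_j$ shows that feasible data have $w_j\le1$.

To put a datum in block form, let $E_0=\R^d$ and $E_j=\R^{d_j}$, place $A_j$ in block $(j,0)$ of a matrix $A$, and set $\theta_0=-1$, $\theta_j=w_j$. By Theorem~\ref{thm:bcct}, feasibility is semistability. For simple data, $\theta(U)>0$ for all invariant graded subspaces other than $0$ and $\R^n$.

With $X=(g_0^Tg_0)^{-1}$ and $Z_j=g_j^Tg_j$,
\[
\Phi_A(g)=\sum_j\tr(Z_jA_jXA_j^T)-\sum_jw_j\log\det Z_j-\log\det X .
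\]
For fixed $X$ the minimum is at $Z_j=w_j(A_jXA_j^T)^{-1}$. There $\norm{gAg^{-1}}^2=d$ and $\Phi_A(g)=F(X)+c_w$, where $c_w=d-\sum_jw_jd_j\log w_j$. Thus
\begin{equation}\label{eq:BLPhi}
2\log\BL(A,w)=c_w-\inf\Phi_A .
\end{equation}
Multiplying $A$ by $t>0$ multiplies the constant by $t^{-d}$. \emph{We therefore assume that every input satisfies $\norm A\le1$.}

\section{Overview of our results}\label{sec:overview}
The main result is the following.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that takes a feasible rational datum $(A,w)$ of bit length $b$ and $\sigma,\epsilon\in(0,1)$, and runs in time $\poly(b,\log\frac1\sigma,\log\frac1\epsilon)$. It returns a feasible rational datum $(A',w)$ and a rational number $C$ with
\[
\norm{A'-A}\le\sigma,\qquad\BL(A',w)\le C\le(1+\epsilon)\BL(A',w).
\]
\end{theorem}

\noindent We deduce it from a statement about arbitrary patterns, in which $A$ need not be semistable.

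\begin{theorem}\label{thm:scaling}
Let $A\in\V$ and an admissible weight $\theta$ be rational of total bit length $b$, and let $\sigma,\eta\in(0,1)$. Algorithm~\ref{alg} returns rational $A'\in\V$ and $g\in\G$ with
\[
\norm{A'-A}\le\sigma,\qquad\norm{r(gA'g^{-1})}\le\eta,\qquad\log\cond(g)=O\big(n\log\tfrac n{\sigma\eta}\big).
\]
It uses $O(n^3\log\frac n\eta)$ rounds and $\poly(n,b,\log\frac1{\sigma\eta})$ bit operations.
\end{theorem}

\begin{alg}\label{alg}
Let $\tau=(\sigma\eta/n)^{c_0}$ for a large absolute constant $c_0$, and let $K=4n^{3/2}(n+2)\log\frac1\tau$. Start with $A'=A$ and $g=I$. While $B:=gA'g^{-1}$ has $\norm{r(B)}>\eta$, perform the following round.
\begin{enumerate}\setlength{\itemsep}{2pt}
\item \emph{Regularize.} Put $\lambda=\norm{r(B)}/K$. Find $H\in\Hc$ of trace zero with $\norm{r(B_H)+\lambda H}\le\tau^2$ (Lemma~\ref{lem:prox}).
\item \emph{Repair.} If $\norm H\le K/2$, put $B^+=B_H$. Otherwise, let $\gamma$ be the longest gap between consecutive eigenvalues of $H$, and let $\Pi$ project onto the eigenspaces below it. Put
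\[
B^\circ=\Pi B_H\Pi+\Pi^\perp B_H\Pi^\perp,\qquad W=\Pi^\perp B_H\Pi .
\]
If $\norm W\ge\tau$, let $Y=W/\norm W$. If not, find $Y\in\Pi^\perp\V\,\Pi$ with $\norm Y=1$ and $\norm{\mu(B^\circ,Y)}\le\tau$ (Lemma~\ref{lem:escape}). Put
\[
B^+=B_H-W+\sqrt{\norm W^2+\lambda\gamma/4}\;Y .
\]
\item \emph{Compress.} Put $g^+=e^{H/2}g$ and $A^+=(g^+)^{-1}B^+g^+$. Replace $(A',g)$ by the pair that Lemma~\ref{lem:compress} produces from $(A^+,g^+)$.
\end{enumerate}
\end{alg}

We turn to the dependence on the datum. A \emph{staircase} is a nonempty set of positions in the pattern of the form $S=\{(a,c):h_a-h_c>T\}$, where $h\in\R^n$ and $T\ge0$. Let $P_S$ keep the entries in $S$ and erase the others. For $k\in\K$ and skew-symmetric block-diagonal $\xi$, put
\[
\Psi_S(A,k)=P_S(kAk^T),\qquad J_S(A,k)\,\xi=P_S[\xi,kAk^T].
\]
So $J_S$ is the derivative of $\Psi_S$ with respect to $k$. For a linear map $J$ into $\R^S$ let $s(J)=\min_{\norm y=1}\norm{J^Ty}$, which is positive exactly when $J$ is onto.

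\begin{defn}\label{def:rho}
$\rho(A)$ is the largest $\rho\in[0,1]$ such that $\max\{\norm{\Psi_S(A,k)},\,s(J_S(A,k))\}\ge\rho$ for all staircases $S$ and all $k\in\K$.
\end{defn}

In words, whenever a staircase of entries nearly vanishes in some orthonormal bases, those entries can be steered independently by rotating the bases. The number $\rho(A)$ does not involve $w$, and it is $2$-Lipschitz in $A$. When $\rho(A)>0$, put
\[
R(\epsilon)=2n^3\log\frac{24n}{\rho(A)\,\epsilon}.
\]

\begin{theorem}\label{thm:box}
Let $\rho(A)>0$ and $\epsilon\in(0,1]$. Let $w$ be real exponents that are feasible for some maps of the same dimensions as $A$. Then $(A,w)$ is feasible, and the following hold.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Some $X$ with $\log\cond(X)\le R(\epsilon)$ satisfies $F(X)\le\inf F+\epsilon$.
\item If $(A,w)$ is simple and $w$ is rational with common denominator $q$, every minimizer $X^*$ of $F$ has $\log\cond(X^*)\le R(1/q)+1$.
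\item There is an absolute constant $c_1$ such that $|\log\BL(A',w)-\log\BL(A,w)|\le\epsilon$ whenever $\norm{A'}\le1$ and $\norm{A'-A}\le(\rho(A)\epsilon/n)^{c_1n^3}$.
\end{enumerate}
\end{theorem}

Part 2 supplies the box required in~\cite{WS}, with a logarithmic dependence on $q$. Part 3 converts backward error into forward error. One can also work with $A$ directly, without knowing $\rho(A)$.

\begin{theorem}\label{thm:exact}
There is a deterministic algorithm that, for every feasible rational datum and $\epsilon\in(0,1)$, returns $C$ with $\BL(A,w)\le C\le(1+\epsilon)\BL(A,w)$. If $\rho(A)>0$, it runs in time $\poly(b,\log\frac1\epsilon,\log\frac1{\rho(A)})$.
\end{theorem}

\begin{theorem}\label{thm:rare}
Let $A$ be uniformly distributed in any axis-parallel cube of side $\sigma$ in $\V$. Then $\Pr[\rho(A)\le t]\le2^{\poly(n)}\,t/\sigma$ for all $t\in(0,1)$.
\end{theorem}

\begin{cor}[Smoothed polynomial time]\label{cor:smoothed}
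Let $\norm{\bar A}\le\frac12$, $0<\sigma\le\frac1{4n}$ and $p\in(0,1)$. Add independent uniform noise from $[-\sigma,\sigma]$ to the entries of the maps $\bar A_j$, and round to $\poly(n)+\log_2\frac1{\sigma p}$ bits. With probability at least $1-p$, the resulting $A$ has the following property. For every rational $w$ such that $(\bar A,w)$ is feasible, $(A,w)$ is feasible, and the algorithm of Theorem~\ref{thm:exact} solves Problem~\ref{prob} for it in time $\poly(b,\log\frac1\epsilon,\log\frac1{\sigma p})$.
\end{cor}

\section{Related work}\label{sec:related}
Garg, Gurvits, Oliveira and Wigderson~\cite{GGOW} compute the constant in time $\poly(b,q,\frac1\epsilon)$ by a reduction to operator scaling. For the feasibility problem, they ask whether $q$ can be replaced by $\log q$. Their reduction and the second-order method of Allen-Zhu et al.~\cite{AGLOW} together give $\poly(b,q,\log\frac1\epsilon)$. The scaling algorithms of Franks~\cite{Franks}, the first-order methods of B\"urgisser et al.~\cite{BFGOWW}, and the approximate membership test of Hirai~\cite{Hirai} handle binary weights at low accuracy. When all $d_j=1$, Problem~\ref{prob} is solved by the work of Straszak and Vishnoi~\cite{SV}; see also~\cite{DR}. We know of no published algorithm for maps of arbitrary rank that is polynomial in both $\log q$ and $\log\frac1\epsilon$, with or without backward error.

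Kwok, Lau and Ramachandran~\cite{KLR} bound the condition number of scalings under a spectral gap assumption, which they verify for random frames. Jambulapati, Li and Tian~\cite{JLT} bound it for smoothed frames. Both cases have rank one. Smoothed analysis is due to Spielman and Teng~\cite{ST}. Weber and Sra conjecture that $\delta$ is governed by the constant in~\cite[Lemma~5.1]{BCCT}, a lower bound on certain minors over all orthonormal bases. Our $\rho(A)$ is in the same spirit, but also takes derivatives into account. Regularity of the constant for fixed exponents is studied in~\cite{GGOW,BGT}.

Several ingredients of our proofs are known. Lemma~\ref{lem:prox} is a variant of the Newton methods in~\cite{AGLOW,BFGOWW,HNW}. Lemma~\ref{lem:escape} is one direction of Schofield's criterion for subrepresentations of a general representation~\cite{Schofield}. Its use as a descent direction goes back to the study of $\norm\mu^2$ by Kirwan and Ness~\cite{Kirwan,Ness}. Gaps in a scaling are shortened, for fixed rank-one data, in~\cite{SV,DR}. Lemma~\ref{lem:certificate} is a case of the quantitative duality of~\cite{BFGOWW}, and Theorem~\ref{thm:rare} is a quantitative Sard theorem in the manner of Yomdin~\cite{Yomdin}. The contribution here is the combination of repair and compression on a moving datum, together with the bound of Theorem~\ref{thm:box} for maps of any rank.

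\section{Proofs of the results}\label{sec:proofs}
\subsection{The regularized problem}
\begin{lem}\label{lem:prox}
Let $\norm B\le3n$, $\lambda,\tau'\in(0,1]$ and $K\ge1$. Suppose we are given $H_0\in\Hc$ with $\norm{H_0}\le K$ and $\norm{r(B_{H_0})+\lambda H_0}\le\lambda K$. Then we can find $H\in\Hc$ of trace zero with $\norm{r(B_H)+\lambda H}\le\tau'$, in time polynomial in $n$, $K$, $\log\frac1{\lambda\tau'}$ and the length of the input.
\end{lem}
\begin{proof}
On block-diagonal positive definite matrices consider $f(e^H)=\Phi_B(e^{H/2})+\frac\lambda2\norm H^2$. This function is geodesically $\lambda$-strongly convex. In the chart $\xi\mapsto e^{H/2}e^\xi e^{H/2}$, its gradient at $\xi=0$ is $u=r(B_H)+\lambda H$. By strong convexity the initial optimality gap is at most $\lambda K^2/2$. So the initial sublevel set lies within distance $K$ of the minimizer, and hence within distance $3K$ of $I$.

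Let $e^H$ be in this sublevel set. Define the operator $N$ on $\Hc$ by $\ip\xi{N\xi}=\norm{[\xi,B_H]}^2+\lambda\norm\xi^2$, and put $\kappa=3K+2$. By~\eqref{eq:coord}, if $\norm\xi\le\frac12$, the second derivative of $t\mapsto\Phi_{B_H}(e^{t\xi/2})$ on $[0,1]$ is within a factor $e$ of $\norm{[\xi,B_H]}^2$. Adding the regularizer, for $\norm\xi\le\frac12$ we get
\begin{equation}\label{eq:model}
\ip u\xi+\tfrac1{2e}\ip\xi{N\xi}\le f(e^{H/2}e^\xi e^{H/2})-f(e^H)\le\ip u\xi+\tfrac\kappa2\ip\xi{N\xi}.
\end{equation}
Let $\nu^2=\ip u{N^{-1}u}$, and take the step $\xi=-\kappa^{-1}\min\{1,\sqrt\lambda/\nu\}N^{-1}u$. Then $\norm\xi\le1/\kappa$, and $f$ decreases by at least $\min\{\nu^2,\lambda\}/(2\kappa)$.

If $\nu\le\sqrt\lambda/(4e)$, the left side of~\eqref{eq:model} is nonnegative on the sphere $\norm\xi=\frac12$. By convexity the minimizer then lies in the ball, and the optimality gap is at most $e\nu^2/2$. In every case, a step reduces the gap by $\Omega(\min\{\mathrm{gap},\lambda\}/K)$. After $O(K^3+K\ell)$ steps the gap is at most $\lambda e^{-\ell}$.

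We have $\min\{\nu^2,\lambda\}\le2\kappa\cdot\mathrm{gap}$ and $\norm u^2\le n^2e^{O(K)}\nu^2$. So $\norm u\le\tau'$ for some $\ell=O(K+\log\frac n{\tau'})$. Replacing $H$ by its traceless part leaves $B_H$ unchanged and does not increase $\norm u$.

Finally, let $L=K+\log\frac n{\lambda\tau'}$. Near the sublevel set, $f$ and $u$ are $e^{O(L)}$-Lipschitz, and each step taken while $\norm u>\tau'/2$ gains at least $e^{-O(L)}$. It therefore suffices to compute the steps to $O(L)$ bits.
\end{proof}

\subsection{Moving the datum}
The first lemma provides the direction used for repair.

\begin{lem}\label{lem:escape}
Let $\theta$ be admissible. Let $\Pi\in\Hc$ be a projection with $\ip\theta\Pi<0$, and let $B\in\V$ satisfy $\Pi^\perp B\Pi=0$. Then the map $\xi\mapsto\Pi^\perp[\xi,B]\Pi$, from block-diagonal matrices to $\Pi^\perp\V\,\Pi$, is not onto. Moreover, some $Y\in\Pi^\perp\V\,\Pi$ of norm one has $\mu(B,Y)=0$.
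\end{lem}
\begin{proof}
Suppose the map is onto. Consider $(\xi,B')\mapsto e^\xi B'e^{-\xi}$, where $B'\in\V$ satisfies $\Pi^\perp B'\Pi=0$. This is a submersion into $\V$ at $(0,B)$. So every matrix near $B$ has an invariant graded subspace with the same block dimensions as the range of $\Pi$.

The complex matrices with the given pattern that have such a subspace form a Zariski closed set, since a product of Grassmannians is projective. This set contains an open subset of $\V$, so it is everything. Then no complex matrix is semistable, a contradiction.

Now take $Y$ orthogonal to the image. For all block-diagonal $\xi$ we have $0=\ip Y{[\xi,B]}=\ip{YB^T-B^TY}\xi$. So $\D(YB^T-B^TY)=0$, and $\mu(B,Y)$ is the sum of this matrix and its transpose.
\end{proof}

The second lemma trades distance for backward error. It assumes nothing about the datum.

\begin{lem}\label{lem:compress}
Let $A\in\V$, $g\in\G$, $B=gAg^{-1}$ and $\tau\in(0,1)$. There are $\tilde A\in\V$ and $\tilde g\in\G$, with all singular values of $\tilde g$ in $[1,\tau^{-n}]$, such that
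\[
\norm{\tilde A-A}\le\tau\norm B,\qquad\norm{\tilde g\tilde A\tilde g^{-1}-B}\le\tau\norm A .
\]
\end{lem}
\begin{proof}
Take a singular value decomposition of each block of $g$. After rotating $A$ and $B$, we may assume $g=\mathrm{diag}(e^{h_a/2})$. Sort the numbers $h_a$. Shorten every gap longer than $2\log\frac1\tau$ to that length, and translate so that the least number is $0$. Call the result $\tilde h$, and let $\tilde g=\mathrm{diag}(e^{\tilde h_a/2})$. We define $\tilde A$ and $\tilde B=\tilde g\tilde A\tilde g^{-1}$ one entry at a time.

If no shortened gap separates $a$ and $c$, keep both $A_{ac}$ and $B_{ac}$. If $a$ lies above a shortened gap and $c$ below it, keep $B_{ac}$. Then $A_{ac}$ and $\tilde A_{ac}$ both lie between $0$ and $\tau B_{ac}$. If $a$ lies below and $c$ above, keep $A_{ac}$. Then $B_{ac}$ and $\tilde B_{ac}$ both lie between $0$ and $\tau A_{ac}$.
\end{proof}

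\subsection{Convergence of Algorithm~\ref{alg}}
We write $O^*(x)$ for a quantity of norm at most $n^{O(1)}x$, where the exponent does not depend on $c_0$.

\begin{lem}\label{lem:round}
Suppose a round starts with $\eta<\norm{r(B)}\le3\sqrt n$, $\norm{A'}\le2$ and $\cond(g)\le\tau^{-n}$. Then it can be carried out, it changes $A'$ by $O^*(\tau)$, and it ends with a residual of norm at most $(1-\frac1{8n^3})\norm{r(B)}+O^*(\tau)$.
\end{lem}
\begin{proof}
Lemma~\ref{lem:prox} applies with $H_0=0$. Convexity of $t\mapsto\Phi_B(e^{tH/2})$ gives $\ip{r(B_H)}H\ge\ip{r(B)}H$. Therefore
\begin{equation}\label{eq:lamH}
\lambda\norm H\le\norm{r(B)}+\tau^2 .
\end{equation}
By~\eqref{eq:norm}, $B$ and $B_H$ have norm at most $3n$. If $\norm H\le K/2$, then $\norm{r(B^+)}\le\frac12\norm{r(B)}+\tau^2$ and $A^+=A'$, and only compression remains. So assume $\norm H>K/2$.

\emph{The gap.} Since $\tr H=0$, the spectrum of $H$ has diameter at least $\norm H/\sqrt n$. Hence
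\begin{equation}\label{eq:gap}
\gamma\ge\frac{\norm H}{n^{3/2}},\qquad e^{-\gamma/2}\le\tau^{n+2},\qquad\lambda\gamma\ge\frac\eta{2n^{3/2}} .
\end{equation}
The block $\Pi B_H\Pi^\perp$ has norm at most $e^{-\gamma/2}\norm B$. Dropping it, we obtain
\begin{equation}\label{eq:split}
\mu(B^\circ)+\mu(W)+\mu(B^\circ,W)-\theta=-\lambda H+O^*(\tau^2).
\end{equation}
The matrices $\mu(B^\circ)$, $\mu(W)$, $\theta$ and $H$ commute with $\Pi$, while $\mu(B^\circ,W)$ is off-diagonal with respect to $\Pi$. It follows that
\begin{equation}\label{eq:cross}
\mu(B^\circ,W)=O^*(\tau^2).
\end{equation}

\emph{The direction $Y$ exists.} Let $\ell$ be the rank of $\Pi$. The means of the eigenvalues of $H$ on the two sides of the gap differ by at least $\gamma$, and $\tr H=0$. So $\ip H\Pi\le-\gamma\ell(n-\ell)/n\le-\gamma/2$. Pairing~\eqref{eq:split} with $\Pi$ and using~\eqref{eq:coord} and~\eqref{eq:gap} gives
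\[
\ip\theta\Pi=-\norm W^2+\lambda\ip H\Pi+O^*(\tau^2)<0 .
\]
Thus Lemma~\ref{lem:escape} applies to $B^\circ$. For either choice of $Y$ in step~2,
\[
W=\norm W\,Y+O^*(\tau),\qquad\mu(B^\circ,Y)=O^*(\tau).
\]
When $\norm W\ge\tau$, the second relation follows from~\eqref{eq:cross}.

\emph{Progress.} Put $s=\lambda\gamma/4$, which is $O^*(1)$ by~\eqref{eq:lamH}. The last display, \eqref{eq:split} and~\eqref{eq:cross} give
\[
r(B^+)=\mu(B^\circ)+(\norm W^2+s)\,\mu(Y)-\theta+O^*(\tau)=-\lambda H+s\,\mu(Y)+O^*(\tau).
\]
Since $Y=\Pi^\perp Y\Pi$, formula~\eqref{eq:coord} shows that $\ip{\mu(Y)}H\ge\gamma$. Also $\norm{\mu(Y)}\le2$. Therefore
\[
\norm{-\lambda H+s\,\mu(Y)}^2\le\lambda^2\norm H^2-2s\lambda\gamma+4s^2=\lambda^2\Big(\norm H^2-\frac{\gamma^2}4\Big)\le\Big(1-\frac1{4n^3}\Big)\lambda^2\norm H^2 .
\]
With~\eqref{eq:lamH}, this gives the stated bound for $r(B^+)$.

\emph{Backward error.} The change $B^+-B_H$ lies in $\Pi^\perp\V\,\Pi$ and is $O^*(1)$. Undoing the scaling by $e^{H/2}$ multiplies its norm by at most $e^{-\gamma/2}$. So
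\[
\norm{A^+-A'}\le\cond(g)\,e^{-\gamma/2}\norm{B^+-B_H}=O^*(\tau^2).
\]

\emph{Compression.} In all cases $A^+$ and $B^+$ are $O^*(1)$. Step~3 changes each of them, and hence the residual, by $O^*(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
Initially $\norm{r(A)}\le2+\sqrt n\le3\sqrt n$. For large $c_0$, Lemma~\ref{lem:round} shows that a round multiplies the norm of the residual by at most $1-\frac1{16n^3}$. So there are $O(n^3\log\frac n\eta)$ rounds, and the total change in $A'$ is $O^*(\tau/\eta)\le\sigma$. Step~3 restores $\cond(g)\le\tau^{-n}$. By induction, the hypotheses of the lemma hold throughout.

It remains to account for finite precision. All matrices in a round, and the inverses of those in $\G$, have norm at most $e^{O(K)}$. Lemma~\ref{lem:round} tolerates further errors of size $O^*(\tau)$ in $A'$ and $B$. We may therefore round $A'$ and $g$ to $O(K)$ bits after each round, and evaluate continuous operations to that precision. Three kinds of operation are discontinuous.
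\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{Spectral and singular value decompositions.} In polynomial time one finds an exact rational decomposition of a matrix within $e^{-\Theta(K)}$ of the given one. We run step~1 with tolerance $\tau^2/2$, and replace $H$ (keeping trace zero) and $g^+$ by such nearby matrices.
\item \emph{The choice of $Y$.} The map $Y\mapsto\mu(B^\circ,Y)$ has a kernel, so an approximate least singular vector meets the tolerance $\tau$.
\item \emph{Comparisons with thresholds in steps 2 and 3.} Near a tie, the estimates above hold for either branch.
\end{itemize}
So each round takes polynomially many bit operations.
\end{proof}

For Brascamp--Lieb data, a small residual certifies near-optimality.

\begin{lem}\label{lem:certificate}
Let $\theta$ come from exponents with common denominator $q$, and suppose $\beta:=q\sqrt n\,\norm{r(B)}\le\frac12$. Then $\inf\Phi_B\ge\Phi_B(I)-3d\beta$.
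\end{lem}
\begin{proof}
Fix $H\in\Hc$ and work in a graded eigenbasis. Form the network on $[n]$ with an arc $c\to a$ of capacity $B_{ac}^2$. For $V\subseteq[n]$, the capacity entering $V$ is at least $\sum_{a\in V}\mu(B)_{aa}\ge\theta(V)-\beta/q$, where $\theta(V)=\sum_{a\in V}\theta_{aa}$. If $\theta(V)>0$, then $\theta(V)\ge1/q$. So the capacity entering any $V$ is at least $(1-\beta)\theta(V)$.

By the max-flow min-cut theorem there is a flow $0\le f_{ac}\le B_{ac}^2$ with net inflow $(1-\beta)\theta_{aa}$ at each $a$. All arcs leave $E_0$, so $\sum f_{ac}=(1-\beta)d$. By~\eqref{eq:coord} and the inequality $e^x-tx\ge t(1-\log t)$,
\[
\Phi_B(e^{H/2})\ge\sum_{a,c}f_{ac}\Big(e^{h_a-h_c}-\frac{h_a-h_c}{1-\beta}\Big)\ge d\big(1+\log(1-\beta)\big)\ge d-2d\beta .
\]
The trace of $r(B)$ on $E_0$ is $d-\norm B^2$, so $\Phi_B(I)=\norm B^2\le d+\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
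The weight is admissible because $(A,w)$ is feasible. Apply Theorem~\ref{thm:scaling} with $\eta=\epsilon/(6dq\sqrt n)$, noting that $\log q=O(b)$. By Lemma~\ref{lem:certificate}, $\Phi_{A'}(g)-\inf\Phi_{A'}\le\epsilon/2$. As $\Phi_{A'}$ is bounded below, the maps $A_j'$ are surjective and $(A',w)$ is feasible. By~\eqref{eq:BLPhi}, the number $C_0=\exp\frac12(c_w-\Phi_{A'}(g))$ satisfies $C_0\le\BL(A',w)\le e^{\epsilon/4}C_0$. Return any rational $C\in[e^{\epsilon/4}C_0,\,e^{\epsilon/2}C_0]$.
\end{proof}

\subsection{Dependency on the input datum}
A nearly vanishing staircase can be made to vanish by a proportionally small rotation.

\begin{lem}\label{lem:rotate}
If $\norm{\Psi_S(A,k)}<\rho(A)$, there is $k'\in\K$ with $\Psi_S(A,k')=0$ and
\[
\norm{k'Ak'^T-kAk^T}\le2\norm{\Psi_S(A,k)}/\rho(A).
\]
\end{lem}
\begin{proof}
Let $y=\Psi_S(A,k)$. On the open subset of $\K$ where $\norm{\Psi_S}<\rho(A)$, the map $J_S$ is onto, and its pseudoinverse $J_S^+$ is smooth with operator norm at most $1/\rho(A)$. Solve $\dot k_t=\xi_tk_t$ with $\xi_t=-J_S(A,k_t)^+y$ and $k_0=k$. Then $\Psi_S(A,k_t)=(1-t)y$. So the solution stays in a compact part of the open set and exists up to $t=1$. Take $k'=k_1$, and use $\norm{[\xi_t,k_tAk_t^T]}\le2\norm{\xi_t}$.
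\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Write $\rho=\rho(A)$. The weight is admissible by hypothesis. Suppose $A$ had an invariant graded subspace $U$ with $\theta(U)<0$. Rotate $U$ to a coordinate subspace with projection $\Pi$. The positions of $\Pi^\perp\V\,\Pi$ form either the empty set or a staircase with $\Psi_S=0$. In the latter case $J_S$ is onto, since $\rho>0$. Both cases contradict Lemma~\ref{lem:escape}. So $(A,w)$ is feasible.

We claim that there is $g\in\G$ with
\begin{equation}\label{eq:claim}
\Phi_A(g)\le\inf\Phi_A+\epsilon,\qquad\log\cond(g^Tg)\le R(\epsilon),\qquad\norm{gAg^{-1}}^2\le d+1 .
\end{equation}
This implies part~1. Start from an $\frac\epsilon3$-minimizer $X$ of $F$ and the corresponding optimal $Z_j$. Diagonalizing them gives $k\in\K$ and $h\in\R^n$ such that, with $B=kAk^T$,
\begin{equation}\label{eq:start}
\sum B_{ac}^2e^{h_a-h_c}=d,\qquad\sum B_{ac}^2e^{h_a-h_c}-\sum\theta_{aa}h_a\le\inf\Phi_A+\tfrac\epsilon3 .
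\end{equation}
Put $\zeta=\rho\epsilon/(24n)$ and $\Lambda=2\log\frac1\zeta$, so that $R(\epsilon)=n^3\Lambda$.

\emph{Creating exact zeros.} There are fewer than $n^2$ positive differences $h_a-h_c$. So some interval $(T,T+\Lambda]$, with $T\ge0$ and $T+\Lambda\le n^2\Lambda$, contains none of them. Let $S$ be the set of positions in the pattern with $h_a-h_c>T$. By~\eqref{eq:start}, $\norm{P_SB}\le\sqrt d\,\zeta e^{-T/2}<\rho$.

Lemma~\ref{lem:rotate} gives $B'=k'Ak'^T$ that vanishes on $S$, with $\norm{B'-B}\le2\sqrt d\,\zeta e^{-T/2}/\rho$. (If $S$ is empty, take $k'=k$.) Outside $S$ we have $e^{h_a-h_c}\le e^T$, so the triangle inequality gives
\[
\Big(\sum B'^{\,2}_{ac}\,e^{h_a-h_c}\Big)^{1/2}\le\sqrt d+e^{T/2}\norm{B'-B}\le\sqrt d\,(1+2\zeta/\rho).
\]
Thus replacing $B$ by $B'$ raises the first sum in~\eqref{eq:start} by at most $8d\zeta/\rho\le\epsilon/3$.

\emph{Shortening the gaps.} Consider a gap longer than $T+\Lambda$ in the sorted sequence $h$, and let $U$ be the span of the coordinates below it. If $a$ is above the gap and $c$ below, then $B'_{ac}=0$. So $U$ is invariant under $B'$, and $\theta(U)\ge0$ by feasibility. Raising the coordinates in $U$ by $t$ changes the linear term of the objective by $-t\,\theta(U)\le0$.

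Shorten every such gap to length $T+\Lambda$ in this way, and call the result $h'$. The only terms of the first sum that change have $a$ below and $c$ above a shortened gap. Afterwards they total at most $e^{-\Lambda}\norm A^2\le\epsilon/3$. The entries of $h'$ lie in an interval of length $n^3\Lambda$. So $g=\mathrm{diag}(e^{h_a'/2})\,k'$ satisfies~\eqref{eq:claim}.

For part~2, run the same construction from $X^*$ with $\epsilon=1/q$. Now each $\theta(U)$ is at least $1/q$. If the gaps are shortened by $t$ in total, the objective changes by at most $(1-t)/q$. It cannot decrease, so $t\le1$. Hence the original $h$ lies in an interval of length $R(1/q)+1$.

For part~3, take $g$ from~\eqref{eq:claim}. Since $\norm{g(A'-A)g^{-1}}\le e^{R(\epsilon)/2}\norm{A'-A}$, we get $\inf\Phi_{A'}\le\inf\Phi_A+2\epsilon$ for large $c_1$. As $\rho(A')\ge\rho/2$, the same argument applies with $A$ and $A'$ exchanged. Now use~\eqref{eq:BLPhi}.
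\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $\lambda=1,\frac12,\frac14,\dots$ compute $H_\lambda$ with $\norm{r(A_{H_\lambda})+\lambda H_\lambda}\le\lambda$. Lemma~\ref{lem:prox} gives $H_1$ from the starting point $0$ with $K=3\sqrt n$. It gives $H_{\lambda/2}$ from the starting point $H_\lambda$ with $K=\norm{H_\lambda}+2$. Stop when $\norm{r(A_{H_\lambda})}\le\epsilon/(6dq\sqrt n)$, and finish as in the proof of Theorem~\ref{thm:main}. The answer is correct by Lemma~\ref{lem:certificate}.

The residual has norm at most $\lambda(1+\norm{H_\lambda})$. By strong convexity, $H_\lambda$ minimizes the regularized objective to within $\lambda/2$. So for every $g\in\G$,
\[
\norm{H_\lambda}^2\le1+\tfrac2\lambda\big(\Phi_A(g)-\inf\Phi_A\big)+\norm{\log g^Tg}^2 .
\]
Taking $g=I$ shows that $\lambda\norm{H_\lambda}\to0$, so the algorithm always stops. If $\rho(A)>0$, take $g$ from~\eqref{eq:claim} with $\lambda$ in place of $\epsilon$, scaled to have least singular value $1$. Then $\norm{H_\lambda}^2\le3+nR(\lambda)^2$. This bounds both the number of stages and the cost of each stage by a polynomial, as claimed.
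\end{proof}

\subsection{The size of $\rho(A)$}
We use the following consequence of effective quantifier elimination~\cite{Renegar}. Suppose a subset of $\R$ is defined by a prenex formula with two blocks of quantifiers, $\poly(n)$ variables, and $\poly(n)$ real polynomials of bounded degree. Then it has at most $M=2^{\poly(n)}$ connected components, whatever the coefficients are.

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
There are at most $2^{n^2}$ staircases, so we may fix one and drop it from the notation. Let $\Omega$ be the set of $A$ in the cube for which some $k\in\K$ has $\norm{\Psi(A,k)}\le t$ and $s(J(A,k))\le t$. These $k$ form a compact set; let $k(A)$ be its lexicographically least element. The map $A\mapsto k(A)$ is semialgebraic. Hence it is $C^1$ on an open set $\Omega^\circ\subseteq\Omega$ with $\mathrm{vol}\,\Omega^\circ=\mathrm{vol}\,\Omega$.

Put $\psi(A)=\Psi(A,k(A))$, and let $(e_i)$ be the standard basis of $\V$. On $\Omega^\circ$,
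\[
\partial_i\psi=\Psi(e_i,k)+J(A,k)\big((\partial_ik)k^T\big).
\]
Choose $y\in\R^S$ of norm one with $\norm{J(A,k)^Ty}\le t$. We have $\sum_i\ip y{\Psi(e_i,k)}^2=\norm{k^Tyk}^2=1$. Therefore
\begin{equation}\label{eq:sard}
1\le\sum_i|\ip y{\Psi(e_i,k)}|\le\sum_i\big(\norm{\partial_i\psi}+t\norm{\partial_ik}\big)\le t\sum_i\sum_\varphi|\partial_i\varphi| ,
\end{equation}
where $\varphi$ runs over the at most $2n^2$ entries of $\psi/t$ and $k$. Each $\varphi$ takes values in $[-1,1]$.

Restrict $\varphi$ to a line in direction $e_i$. Each level set is defined by a formula of the kind described above: there exist $k$ and $y$ that satisfy the constraints and give this value, and no such pair has a lexicographically smaller $k$. So each level set has at most $M$ isolated points. By the change of variables formula, the integral of $|\partial_i\varphi|$ over the part of the line in $\Omega^\circ$ is at most $2M$. Integrating~\eqref{eq:sard} over $\Omega^\circ$ gives $\mathrm{vol}\,\Omega\le4n^4Mt\,\sigma^{\dim\V-1}$.
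\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smoothed}]
By Theorem~\ref{thm:rare}, before rounding we have $\rho\ge2^{-\poly(n)}\sigma p$ with probability at least $1-p$. Since $\rho$ is $2$-Lipschitz, rounding at most halves it. This event does not involve $w$. Apply Theorems~\ref{thm:box} and~\ref{thm:exact}.
\end{proof}

\section{Other scaling problems}\label{sec:other}
Theorem~\ref{thm:scaling} allows the starting point $A=0$. It then constructs an approximate solution of $\mu(B)=\theta$ for any admissible weight. We illustrate this with Horn's problem. Whether Hermitian matrices with given spectra can sum to zero is decided by linear programming~\cite{KT}, but this does not produce the matrices. The scaling algorithms of~\cite{Franks,BFGOWW} produce them. They are randomized, and their running times are polynomial in $1/\epsilon$ or in the magnitude of the integer eigenvalues.

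\begin{cor}\label{cor:horn}
Let $\alpha^1,\dots,\alpha^m\in\mathbb Q^N$ be non-increasing sequences of total bit length $b$. Suppose they are the spectra of Hermitian matrices with sum zero. Then in deterministic time $\poly(b,\log\frac1\epsilon)$ one can find rational symmetric matrices with sum zero whose eigenvalues are within $\epsilon$ of the prescribed ones.
\end{cor}
\begin{proof}
We use the standard star-shaped pattern. It has a central block $\R^N$ and, for each $j$, blocks $\R^1,\dots,\R^{N-1}$ with maps $B_{j,i}:\R^i\to\R^{i+1}$, the last of which ends in the central block. Put $B_{j,0}=0$. After rescaling the spectra, choose the weight $\theta$ so that $\mu(B)=\theta$ reads
\[
B_{j,i}^TB_{j,i}=B_{j,i-1}B_{j,i-1}^T+(\alpha^j_i-\alpha^j_{i+1})I,\qquad\sum_j\big(B_{j,N-1}B_{j,N-1}^T+\alpha^j_NI\big)=0 .
\]
Its trace is $-\sum_{i,j}\alpha^j_i=0$.

The Hermitian matrices give a complex solution, with adjoints in place of transposes. Let $B_{j,i}$ send $e_l$ to $(\alpha^j_l-\alpha^j_{i+1})^{1/2}e_l$, using in the central block the eigenbasis of the $j$th matrix. If $\Pi$ projects onto an invariant graded subspace of this solution, then $\ip\theta\Pi=\norm{\Pi B\Pi^\perp}^2\ge0$. So $\theta$ is admissible.

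Theorem~\ref{thm:scaling} now gives a rational $B$ with $\norm{r(B)}\le\eta$. By Weyl's inequality and induction on $i$, the eigenvalues of $B_{j,i}B_{j,i}^T$ are within $i\eta$ of $(\alpha^j_l-\alpha^j_{i+1})_{l\le i+1}$. So the matrices $B_{j,N-1}B_{j,N-1}^T+\alpha^j_NI$ have the right spectra to within $(N-1)\eta$, and their sum has norm at most $\eta$. Subtract this sum from the first matrix, and take $\eta=\epsilon/N$.
\end{proof}

\section{Discussion}\label{sec:discussion}
Once an exponentially small backward error is allowed, neither the denominators of the exponents nor the location of the optimizer obstructs the computation of Brascamp--Lieb constants. What separates Theorem~\ref{thm:main} from Problem~\ref{prob} is the modulus of continuity of the constant. On any class of data where $2^{-\poly(b,\log(1/\epsilon))}$-perturbations change $\log\BL$ by at most $\epsilon$, the theorem solves the problem as stated.

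Theorem~\ref{thm:box} provides such a modulus when $\rho(A)$ is not too small. Data in special position can have $\rho(A)=0$, and for them we prove no forward error bound. It would be useful to have a version of $\rho$ adapted to structured families, for example maps with a prescribed set of zero entries. We have also made no attempt to optimize the polynomials in our bounds.

Both the repair step and Theorem~\ref{thm:box} rely on the fact that the exponents in~\eqref{eq:coord} are differences $h_a-h_c$, so that a large scaling must contain a long gap. This fails for tensor scaling, where a different idea would be needed.

\end{document}
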